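# Cyclicity Analysis of Partially Observed Excitatory Ornstein–Uhlenbeck Networks: One Loop Versus Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a stationary Ornstein–Uhlenbeck (OU) process $d\mathbf x=-\mathbf B\mathbf x\,dt+\boldsymbol\Sigma\,d\mathbf w$ whose components are the nodes of a strongly connected network with excitatory links. The noises at different nodes are independent, and at least one node is noisy. The lead matrix $\mathbf Q$ records the mean rate at which each pair of components sweeps out oriented area. We determine for which network shapes the lead matrix of the observed nodes always reveals their cyclic order.

If the network is a single directed loop, then three nodes $j,k,l$ occur in this cyclic order if and only if
$$\operatorname{sgn}Q_{j,k}+\operatorname{sgn}Q_{k,l}+\operatorname{sgn}Q_{l,j}>0.$$
This holds for all stable choices of decay rates and link weights, all noise intensities, and any number of hidden nodes. Unless some row has two vanishing off-diagonal entries, the order can also be read exactly from the leading eigenvector of the matrix of signs.

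Every other strongly connected graph behaves in the opposite way. For each $n$, it has a subdivision on which $n$ observed nodes along one unbranched path can have any skew-symmetric matrix as their lead matrix. The other nodes are hidden, and all nodes receive noise of the same intensity.

We also treat fully observed circulant networks on $N$ nodes with fixed finite-range couplings, nonzero drift and dissipation $O(N^{-2})$. For large $N$, the lead matrix determines their cyclic order exactly, whatever the noise intensities.

# 1. Introduction

Let $\mathbf x=(x_1,\dots,x_N)$ be a signal whose components are the activities of the nodes of a network. The oriented area swept out by two components up to time $t$ is
$$A_{j,k}(t)=\frac12\int_0^t x_j\,dx_k-x_k\,dx_j .$$
These areas form a skew-symmetric matrix $\mathbf A(t)$, which does not depend on how the path is parameterized.

## 1.1 Leader-Follower Order

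Cyclicity Analysis [3] reads a positive area as the statement that $x_j$ leads $x_k$. It then orders the components by the phases of the leading eigenvector of $\mathbf A(t)$.

This procedure is justified when the components are shifted copies of one periodic waveform with a dominant harmonic. It is applied, however, to systems such as the cortex [1], where the activity is driven by noise, the nodes differ, and most nodes are not observed. Do the areas still determine the order of propagation in such a network? If they do, how should the order be read off?

## 1.2 Ornstein–Uhlenbeck Networks

Let $G$ be a finite directed graph with at least two nodes and no self-loops or repeated links. An *excitatory network* on $G$ is a matrix $\mathbf B$ with the following properties:

- its diagonal is positive;
- $B_{k,j}<0$ if $j\to k$ is a link, and its other off-diagonal entries vanish;
- it is *stable*, meaning that all its eigenvalues have positive real part.

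We consider the stationary solution of $d\mathbf x=-\mathbf B\mathbf x\,dt+\boldsymbol\Sigma\,d\mathbf w$. We always assume that
$$\mathbf D=\tfrac12\boldsymbol\Sigma\boldsymbol\Sigma^{\mathrm T}=\operatorname{diag}(d_1,\dots,d_N)\neq\mathbf 0 .$$
The stationary covariance $\mathbf S$ solves $\mathbf B\mathbf S+\mathbf S\mathbf B^{\mathrm T}=2\mathbf D$. The *lead matrix* is
$$\mathbf Q=\tfrac12(\mathbf B\mathbf S-\mathbf S\mathbf B^{\mathrm T}),$$
and it is the almost sure limit of $\mathbf A(t)/t$.

We call the observed nodes *sensors* and the others *hidden*. The lead matrix of the sensors is the corresponding principal submatrix of $\mathbf Q$. A *subdivision* of $G$ replaces links by directed paths through new nodes.

## 1.3 Problem Statement

Kaushik [13] asked whether Cyclicity Analysis recovers the structure of a circulant OU network. He proved full recovery for a ring of identical nodes with identical noise, in the limit of vanishing dissipation. With noise in only a few nodes he found partial recovery. He closed by asking about unequal noise and about nodes with several neighbours.

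The eigenvector of $\mathbf Q$ itself cannot give a general answer. On the uniform ring with unit weights, decay rate $1+\epsilon$ and $\mathbf D=\mathbf I$, the Fourier mode $e^{ik\theta}$ has eigenvalue $i\sin\theta/(1+\epsilon-\cos\theta)$. The second harmonic overtakes the first once $(1+\epsilon)(2\cos(2\pi/N)-1)>1$. For $N=100$, this already happens at $\epsilon=0.004$.

We therefore ask when the order is determined by the lead matrix at all. For strongly connected graphs, taken up to subdivision, the answer is a dichotomy.

1. **One loop.** On every excitatory directed ring, the signs of the lead matrix determine the cyclic order of any set of sensors (Theorem 3.2). If no row has two off-diagonal zeros, the usual eigenvector procedure becomes exact when applied to the signs (Theorem 3.3). If all $N\ge7$ nodes are observed, then for almost all parameters $\mathbf Q$ also determines $\mathbf D$, and $\mathbf B$ up to a positive factor (Theorem 3.4).

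2. **Two or more loops.** For every other strongly connected graph and every $n$, some subdivision realizes every $n\times n$ skew-symmetric matrix as the lead matrix of $n$ sensors along one unbranched path (Theorem 4.1). No method based on that matrix can then recover their order.

The second result uses hidden nodes and long parallel paths. In contrast, Theorem 5.2 gives exact recovery for large, fully observed circulant networks with fixed finite-range couplings, nonzero drift and dissipation $O(N^{-2})$. In that regime it allows unequal noise and several neighbours simultaneously.

## 1.4 Literature Review

### Lead-Lag Analysis

Cyclicity Analysis is due to Baryshnikov and Schlafly [3]. Oriented areas were proposed as indicators of influence in [8, 9]. Glad and Woolf [9] observed empirically that the sign of a single area does not determine causal direction. Estimation and testing for the antisymmetric lagged covariance are developed in [4]. The closest earlier work is [13], from which we take the model, the question and the law of large numbers.

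### OU Networks

The matrix $\mathbf Q$ and equation (2.1) below are standard in nonequilibrium statistical physics [10, 14]. Godrèche and Luck [10] also treat cyclically symmetric processes. The identifiability theorems of [7, 16] go in a different direction: they recover the drift from the stationary distribution when the graph is known.

### Sign Changes and Tournaments

Counting sign changes is a classical tool in total positivity [12], and Mallet-Paret and Smith [15] used it for trajectories of cyclic feedback systems. We apply the idea to the rows of $\mathbf Q$. The resulting sign patterns are known as locally transitive tournaments. Their switching equivalence to transitive tournaments [2, 5] and the spectrum of the latter (see [11]) are known, and we reprove what we need in Theorem 3.3. Chapter 4 uses two further classical devices: approximating a delay by a chain of linear filters, and the sign change argument for Chebyshev systems [12].

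# 2. Preliminaries

We collect three identities for the lead matrix and a classical averaging principle. We write $\hat g(\omega)=\int_0^\infty g(t)e^{-i\omega t}\,dt$.

**Theorem 2.1 (Lead Matrix Identities).** *Let $\mathbf B$ be stable and $\mathbf D$ diagonal.*

*i) Almost surely, $\mathbf A(t)/t\to\mathbf Q$.*

*ii) The matrix $\mathbf Q$ is the unique solution of*
$$\mathbf B\mathbf Q+\mathbf Q\mathbf B^{\mathrm T}=\mathbf B\mathbf D-\mathbf D\mathbf B^{\mathrm T}.\tag{2.1}$$
*In particular, it is a continuous rational function of $\mathbf B$ and $\mathbf D$.*

*iii) We have $\mathbf Q=\sum_s d_s\mathbf Q^{(s)}$, where, with $\mathbf g(t)=e^{-t\mathbf B}\mathbf e_s$,*
$$Q^{(s)}_{j,k}=\int_0^\infty (g_j\dot g_k-\dot g_jg_k)\,dt.\tag{2.2}$$
*If $j,k\ne s$, then also*
$$Q^{(s)}_{j,k}=-\frac2\pi\int_0^\infty\omega\,\operatorname{Im}\big(\overline{\hat g_j}\,\hat g_k\big)\,d\omega.\tag{2.3}$$

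*Proof.* The first statement is proved in [13, Chapter 3] for ergodic OU processes. Ergodicity holds even for singular $\mathbf D$, because a stationary Gaussian process whose covariance tends to zero is mixing. The ergodic theorem then shows that the drift part of $\mathbf A(t)/t$ tends to $\mathbf Q$. It also shows that the martingale part of $\mathbf A(t)$ has quadratic variation $O(t)$, so that part is $o(t)$.

The Lyapunov equation gives $\mathbf Q=\mathbf D-\mathbf S\mathbf B^{\mathrm T}=\mathbf B\mathbf S-\mathbf D$, and (2.1) follows. The solution is unique because no two eigenvalues of $\mathbf B$ sum to zero.

Formula (2.2) follows from $\mathbf S=2\int_0^\infty e^{-t\mathbf B}\mathbf De^{-t\mathbf B^{\mathrm T}}dt$. If $j,k\neq s$, then $g_j(0)=g_k(0)=0$, and Plancherel's theorem gives (2.3). ∎

**Theorem 2.2 (Averaging of a Fast Phase).** *Let $f(\omega,\psi,\xi)$ be continuous for $\omega\ge0$, $\psi\in\mathbb R$ and $\xi$ in a compact set. Suppose that $f$ is $2\pi$-periodic in $\psi$ and that $|f|$ is bounded by an integrable function of $\omega$. Then, uniformly in $\xi$,*
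$$\lim_{L\to\infty}\int_0^\infty f(\omega,L\omega,\xi)\,d\omega=\int_0^\infty\frac1{2\pi}\int_0^{2\pi}f(\omega,\psi,\xi)\,d\psi\,d\omega .$$

*Proof.* By the integrable bound, we may restrict $\omega$ to a bounded interval. Cut this interval into pieces of length $2\pi/L$. By uniform continuity, we may freeze the first argument of $f$ on each piece. The result is a Riemann sum for the right-hand side. ∎

# 3. Networks with One Loop

In this chapter $N\ge3$, indices are read mod $N$, and
$$dx_k=(-b_kx_k+c_kx_{k-1})\,dt+\sqrt{2d_k}\,dw_k.\tag{3.1}$$
We assume only that $b_k,c_k>0$, that $\mathbf B$ is stable, and that the $d_k\ge0$ are not all zero. We call such a network a *ring*.

## 3.1 Sign Structure of the Lead Matrix

**Theorem 3.1 (Ring Lead Matrix Sign Structure).** *For every ring and every node $j$, the sequence*
$$\operatorname{sgn}Q_{j,j+1},\ \operatorname{sgn}Q_{j,j+2},\ \dots,\ \operatorname{sgn}Q_{j,j+N-1}$$
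*is non-increasing. If every $d_k$ is positive, it contains at most one zero.*

*Proof.* For each integer $j$, define a row $u_j(k)$, $j\le k\le j+N$, by
$$u_j(j)=d_j,\qquad u_j(k)=Q_{j,k}\quad(j<k<j+N),\qquad u_j(j+N)=-d_j .$$
We call the positions $j<k<j+N$ *interior*.

The $(j,k)$ entry of $\mathbf B\mathbf D-\mathbf D\mathbf B^{\mathrm T}$ equals $c_kd_j$ if $k\equiv j+1$, equals $-c_jd_{j-1}$ if $k\equiv j-1$, and vanishes otherwise. The two end values absorb these terms, so (2.1) becomes
$$(b_j+b_k)\,u_j(k)=c_j\,u_{j-1}(k)+c_k\,u_j(k-1),\qquad j<k<j+N.\tag{3.2}$$
Iterating in $k$ gives the following fact.

> $(\ast)$ For interior $k$, the entry $u_j(k)$ is a linear combination of $d_j,u_{j-1}(j+1),\dots,u_{j-1}(k)$ with strictly positive coefficients.

Call a row *ordered* if no negative entry precedes a positive entry.

*Step 1: the recursion preserves ordered rows.* Suppose that row $j-1$ is ordered and that $u_j(k)<0$ for an interior $k$. By $(\ast)$, row $j-1$ has a negative entry at or before position $k$. Hence $u_{j-1}(l)\le0$ for all $l>k$. By (3.2) and induction on $l$,
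$$u_j(k)<0\quad\Longrightarrow\quad u_j(l)<0\ \text{ for all interior } l>k.\tag{3.3}$$
Since $u_j(j)\ge0\ge u_j(j+N)$, row $j$ is ordered.

*Step 2: every row is ordered.* For $J\ge1$, define rows $u^J_j$, $j\ge-J$, with the same end values as $u_j$. Set the interior of row $-J$ to zero, and compute the later rows from (3.2). Step 1 applies to this array, so all its rows are ordered.

We show that $u^J_j\to u_j$ as $J\to\infty$. The matrices $e^{-t\mathbf B}$ are nonnegative, so $\mathbf r=\mathbf B^{-1}\mathbf 1=\int_0^\infty e^{-t\mathbf B}\mathbf 1\,dt$ has positive entries. Since $c_kr_{k-1}=b_kr_k-1$, there is $\gamma<1$ with $c_kr_{k-1}\le\gamma b_kr_k$ for all $k$. Put
$$\Delta_j(k)=\frac{|u_j(k)-u^J_j(k)|}{r_jr_k}.$$
This vanishes at both ends of each row. On row $-J$ it is bounded by a constant $C$ independent of $J$. On later rows, (3.2) gives
$$\Delta_j(k)\le\gamma\max\{\Delta_{j-1}(k),\Delta_j(k-1)\}.$$
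Therefore $\max_k\Delta_j(k)\le C\gamma^{j+J}\to0$.

A limit of ordered rows is ordered. Thus every $u_j$ is ordered, and (3.3) holds for every $j$.

*Step 3: zeros.* Suppose that $k$ and $k+1$ are interior to row $j$ and that
$$u_j(k)=0\le u_j(k+1).\tag{3.4}$$
By (3.2) at $k+1$, the entries $u_{j-1}(k+1)$ and $u_j(k+1)$ have the same sign.

Assume that $k+1$ is interior to row $j-1$. Then (3.3) gives $u_{j-1}(k)\ge0$. We also have $u_j(k-1)\ge0$, either by (3.3) or because this entry is $d_j$. Equation (3.2) at $k$ now forces $u_{j-1}(k)=0$. So (3.4) holds in row $j-1$ as well.

We repeat this argument until $k+1$ is the right end of the row, where the entry is $-d_{k+1}$. Thus $\operatorname{sgn}u_j(k+1)=\operatorname{sgn}(-d_{k+1})$, and (3.4) implies $u_j(k+1)=d_{k+1}=0$.

Among interior entries, a negative entry is therefore followed by a negative entry, and a zero is never followed by a positive entry. Two consecutive zeros require a noiseless node. This proves both statements. ∎

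**Theorem 3.2 (Majority Rule for the Cyclic Order).** *Three distinct nodes $j,k,l$ of a ring occur in this cyclic order if and only if*
$$\operatorname{sgn}Q_{j,k}+\operatorname{sgn}Q_{k,l}+\operatorname{sgn}Q_{l,j}>0 .$$

*Proof.* Exchanging two nodes negates the sum, so it suffices to prove positivity when $j<k<l<j+N$. Theorem 3.1, applied to rows $j$, $k$ and $l$, shows that any two of the three signs have a nonnegative sum. The total is therefore positive unless all three signs vanish.

Suppose that they all vanish, and choose $s$ with $d_s>0$. After rotating the names of the three nodes, we may assume that $j<s\le k$.

Row $l$ of $\mathbf Q$ vanishes at nodes $j$ and $k$, so it vanishes at every node between them. In particular, $u_{s-1}(l)=u_s(l)=0$, and both entries are interior. By Theorem 3.1, row $u_{s-1}$ is nonnegative up to position $l$. Since $d_s>0$, fact $(\ast)$ gives $u_s(l)>0$. This is a contradiction. ∎

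An individual lead may point against the direction of the ring, but a majority of three never does. The rule involves only the three nodes concerned, so hidden nodes have no effect on its validity. Unknown positive sensor gains have no effect either.

## 3.2 Leading Eigenvector of the Sign Matrix

Choose any $n\ge3$ sensors on a ring. A *sign matrix* is a skew-symmetric matrix $\mathbf T$, indexed by the sensors, whose off-diagonal entries are $\pm1$ and satisfy $T_{j,k}=\operatorname{sgn}Q_{j,k}$ whenever $Q_{j,k}\ne0$. Ties may be broken arbitrarily. We use the following condition.

> **(H)** No row of the lead matrix of the sensors has two off-diagonal zeros.

**Theorem 3.3 (Sign Matrix Leading Eigenvector Structure).** *Condition (H) holds if every node is noisy. For each fixed $\mathbf D\neq\mathbf 0$, it holds for almost all rings.*

*Under (H), every sign matrix has the eigenvalues $i\cot\frac{(2r-1)\pi}{2n}$, $1\le r\le n$. The components of the eigenvector for $i\cot\frac{\pi}{2n}$ have equal moduli and distinct phases. Their counterclockwise order is the cyclic order of the sensors.*

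*Proof.* The first assertion is part of Theorem 3.1. For the second, choose $s$ with $d_s>0$ and set $c_s=0$, which leaves $\mathbf B$ stable. Induction in (3.2) gives $Q_{j,k}>0$ for $s\le j<k<s+N$. Hence no off-diagonal entry vanishes identically as a rational function of the $b_k$ and $c_k$.

Now assume (H), and number the sensors $1,\dots,n$ in cyclic order. By Theorem 3.1, each row of $\mathbf T$ is non-increasing when read cyclically from just after the diagonal.

Choose $m$ such that $T_{1,k}=1$ for $1<k\le m$ and $T_{1,k}=-1$ for $k>m$. Comparison with the entries in column $1$ shows that $T_{j,k}=1$ whenever $j<k\le m$ or $m<j<k$. For $j\le m<k$, the entry $T_{j,k}$ is non-increasing in $k$ and non-decreasing in $j$.

Let $\boldsymbol\Gamma$ be the diagonal matrix with $m$ entries $1$ followed by $n-m$ entries $-1$, and put $\mathbf T'=\boldsymbol\Gamma\mathbf T\boldsymbol\Gamma$. Write $j\prec k$ when $T'_{j,k}=1$. Within each of the two blocks, $\prec$ is the usual order. If $j\le m<k$ and $k\prec j$, the monotonicity just noted gives $k'\prec j'$ whenever $j\le j'\le m<k'\le k$.

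It follows that $\prec$ has no directed triangle, so it is a linear order. Thus $T'_{j,k}=\operatorname{sgn}(p_k-p_j)$ for a bijection $p$ onto $\{0,\dots,n-1\}$ that is increasing on each block.

If $\zeta^n=-1$, then
$$\sum_{q=0}^{n-1}\operatorname{sgn}(q-p_j)\,\zeta^q=\zeta^{p_j}\sum_{r=1}^{n-1}\zeta^r=\frac{1+\zeta}{1-\zeta}\,\zeta^{p_j}.$$
The $n$ choices of $\zeta$ give the stated eigenvalues, which are distinct. For $\zeta=e^{i\pi/n}$, the eigenvector of $\mathbf T$ has components $\Gamma_{k,k}\,e^{i\pi p_k/n}$. Their phases increase within $[0,\pi)$ for $k\le m$, and then within $[\pi,2\pi)$ for $k>m$. ∎

By Theorem 2.1, the signs of $\mathbf A(t)$ almost surely form a sign matrix for all large $t$, with any ties again broken arbitrarily. Under (H), one sufficiently long realization therefore yields the exact cyclic order. The only change to the procedure of [3] is to take signs before taking the eigenvector.

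## 3.3 Recovery of the Model Parameters

Multiplying $\mathbf B$ by a positive constant does not change $\mathbf Q$. When every node is observed, this is generically the only ambiguity.

**Theorem 3.4 (Ring Parameter Recovery).** *Let $N\ge7$. For almost every ring $(\mathbf B,\mathbf D)$, every ring on the same $N$ nodes, in any order, with the same lead matrix has the form $(\tau\mathbf B,\mathbf D)$ with $\tau>0$.*

*Proof.* By Theorem 3.2, the second ring has the same cyclic order. By (3.2), its parameters satisfy the homogeneous linear system
$$(b'_j+b'_k)\,Q_{j,k}=c'_j\,Q_{j-1,k}+c'_k\,Q_{j,k-1},\qquad 2\le k-j\le N-2.\tag{3.5}$$
If the solution space is one-dimensional, then $\mathbf B'=\tau\mathbf B$. Equation (3.2) with $k=j+1$ then gives $d'_j=d_j$.

The minors of (3.5) are rational functions of $(\mathbf B,\mathbf D)$, so one example with a one-dimensional solution space suffices. Take $b_k=5/4$ and $c_k=d_k=1$. By (3.2),
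$$Q_{j,j+m}=q(m)=\frac{2^{N-m}-2^m}{2^N-1},\qquad 0<m<N.$$
The system is now invariant under rotation. We may therefore take $b'_j=\beta\zeta^j$ and $c'_j=\gamma\zeta^j$ with $\zeta^N=1$, which gives
$$\beta(1+\zeta^m)\,q(m)=\gamma\big(q(m+1)+\zeta^mq(m-1)\big),\qquad 2\le m\le N-2 .$$
For $\zeta=1$, this says that $\beta=5\gamma/4$.

For $\zeta\ne1$, it is a linear relation between the $m$-th powers of the four distinct numbers $2,\frac12,2\zeta,\frac\zeta2$. It holds for four consecutive values of $m$, so all four coefficients vanish. The first two give $\beta=2\gamma$ and $\beta=\gamma/2$. Hence $\beta=\gamma=0$. ∎

The bound $N\ge7$ is optimal. For $3\le N\le6$, there are $3N-1$ parameters up to scale and only $\binom N2<3N-1$ independent entries.

# 4. Networks with Two or More Loops

In this chapter we show that a second loop removes every constraint on the lead matrix of the sensors.

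**Theorem 4.1 (Two Loop Lead Matrix Universality).** *Let $G$ be strongly connected and not a directed cycle, and let $n\ge2$. There is a subdivision $G'$ of $G$, with nodes $s_1,\dots,s_n$ lying in this order inside one subdivided link, that has the following property.*

*For every real skew-symmetric $n\times n$ matrix $\mathbf Y$, there is an excitatory network on $G'$ whose lead matrix for $\mathbf D=\mathbf I$ satisfies*
$$Q_{s_j,s_k}=Y_{j,k}\qquad\text{for all }j,k.$$

The idea is that two loops whose lengths differ by $\Lambda$ create correlation peaks at the multiples of $\Lambda$. We place the sensors so that each pair sits on its own peak. Small differences between the loops then tilt these peaks independently.

*Proof.* Let $M=\binom n2$. The numbers $\ell=2^k-2^j$, $1\le j<k\le n$, are distinct. We use them to index the pairs, and so identify skew-symmetric matrices with vectors in $\mathbb R^M$.

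*Step 1: the network.* Take a directed cycle in $G$. Some link outside this cycle starts at a node $o'$ of the cycle. Follow that link, and then a shortest path back to the cycle, arriving at a node $o$.

We obtain a path $P_0$ from $o$ to $o'$ and two paths $P_1,P_2$ from $o'$ to $o$, with disjoint interiors. If $o=o'$, then $P_0$ is a single node. Until Step 4, we work on this subgraph alone. Subdivide $P_1$ and $P_2$ so that each has the same number $K\ge M$ of interior nodes.

Give $o$ decay rate $1$, and give each of its two incoming links weight $\frac14$. Every other node $k$ has one predecessor $k^-$. Give it the drift $(x_{k^-}-x_k)/a_k$, so that its transfer function is $(1+ia_k\omega)^{-1}$. For $\xi\in\mathbb R^M$ with $|\xi|\le\frac12$, choose these time constants:

- $1$ on $P_0$;
- $r$ at the $r$-th interior node of $P_1$;
- $r+\xi_r$ at the $r$-th interior node of $P_2$, where $\xi_r=0$ for $r>M$.

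If $P_0$ has $K_0\ge1$ nodes, put
$$h_1(\omega)=(1+i\omega)^{-K_0}\prod_{r=1}^K(1+ir\omega)^{-1},\qquad h_2(\omega)=(1+i\omega)^{-K_0}\prod_{r=1}^K\big(1+i(r+\xi_r)\omega\big)^{-1}.$$

A *delay line* of duration $\tau$ is a path of $m$ nodes, each with time constant $\tau/m$. Its transfer function $(1+i\tau\omega/m)^{-m}$ has modulus at most $1$. It tends to $e^{-i\tau\omega}$, locally uniformly, as $m\to\infty$.

Let $\Lambda>0$ and $L>2^n\Lambda$. Insert $n+1$ consecutive delay lines into the last link of $P_1$. Choose their durations so that the first $k$ add up to $2^k\Lambda$ for $k\le n$, and all of them add up to $L$. Let $s_k$ be the last node of the $k$-th line. Insert one delay line of duration $L+\Lambda$ into the last link of $P_2$.

The resulting matrix $\mathbf B$ is irreducible and diagonally dominant, strictly so in row $o$. It is therefore stable.

*Step 2: three limits.* Let $\Psi(\xi)\in\mathbb R^M$ be the restriction of $\mathbf Q^{(o)}$ to the sensors. Let $E_1,E_2$ be the total transfer functions of the delay lines in $P_1,P_2$, and let $F_k$ be that of the first $k$ lines in $P_1$. The response to an impulse at $o$ satisfies
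$$\hat g_{s_k}=\frac{h_1F_k}{1-\frac14(h_1E_1+h_2E_2)} .$$
The denominator has modulus at least $\frac12$. The integrand in (2.3), and each of its limits below, is thus bounded by $4\omega(1+\omega^2)^{-2}$. All three limits below are uniform in $\xi$.

As $m\to\infty$, the coordinate $\Psi_\ell(\xi)$ tends to
$$\frac2\pi\int_0^\infty\frac{\omega|h_1|^2\sin(\ell\Lambda\omega)}{\big|1-\frac14e^{-iL\omega}(h_1+e^{-i\Lambda\omega}h_2)\big|^2}\,d\omega .$$

Next let $L\to\infty$. For $|z|<1$, the mean of $|1-ze^{-i\psi}|^{-2}$ over $\psi$ is $(1-|z|^2)^{-1}$. Theorem 2.2 gives the limit
$$\frac2\pi\int_0^\infty\frac{\omega|h_1|^2\sin(\ell\Lambda\omega)}{\alpha-\beta\cos(\Lambda\omega-\phi)}\,d\omega,$$
where
$$\alpha=1-\frac{|h_1|^2+|h_2|^2}{16},\qquad\beta=\frac{|h_1h_2|}{8},\qquad\phi=\sum_{r=1}^M\big(\arctan(r\omega)-\arctan((r+\xi_r)\omega)\big).$$
Here $\phi$ is an argument of $h_2/h_1$, and $\alpha-\beta\ge\frac34$.

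Finally let $\Lambda\to\infty$. We use the Poisson kernel expansion
$$\frac1{\alpha-\beta\cos\psi}=\frac1{\sqrt{\alpha^2-\beta^2}}\sum_{q\in\mathbb Z}\rho^{|q|}e^{iq\psi},\qquad\rho=\frac{\beta}{\alpha+\sqrt{\alpha^2-\beta^2}}.$$
Theorem 2.2 gives the limit
$$\Phi_\ell(\xi)=\frac2\pi\int_0^\infty\frac{\omega|h_1|^2}{\sqrt{\alpha^2-\beta^2}}\;\rho^{\ell}\sin(\ell\phi)\,d\omega .$$

*Step 3: the derivative of $\Phi$ at $0$ is invertible.* Uniformly in $\omega$, we have
$$|h_2|=|h_1|+O(|\xi|),\qquad \phi=-\sum_{r=1}^M\frac{\xi_r\,\omega}{1+r^2\omega^2}+O(|\xi|^2).$$
Hence $\Phi(\xi)=\mathbf J\xi+O(|\xi|^2)$, where
$$J_{\ell,r}=-\ell\int_0^\infty\frac{\rho_0(\omega)^\ell}{1+r^2\omega^2}\,\nu(\omega)\,d\omega .$$
Here $\rho_0$ and $\nu$ are the values at $\xi=0$ of $\rho$ and $\frac2\pi\omega^2|h_1|^2(\alpha^2-\beta^2)^{-1/2}$. Both are positive for $\omega>0$. At $\xi=0$, we have $\beta=|h_1|^2/8$ and $\alpha=1-\beta$. Since $|h_1|$ is strictly decreasing in $\omega$, so is $\rho_0$.

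Suppose that $\sum_\ell y_\ell J_{\ell,r}=0$ for all $r$, with $y\ne0$. Put $f=\sum_\ell\ell y_\ell\rho_0^\ell$. This is a nonzero polynomial in $\rho_0$ with at most $M$ terms. By Descartes' rule of signs, $f$ has at most $M-1$ zeros in $(0,\infty)$.

Let $\omega_1,\dots,\omega_q$ be the zeros at which $f$ changes sign. Since $q<M$, partial fractions express
$$\tilde f(\omega)=\frac{\prod_{a=1}^q(\omega^2-\omega_a^2)}{\prod_{r=1}^M(1+r^2\omega^2)}$$
as a linear combination of the functions $(1+r^2\omega^2)^{-1}$. Thus $\int_0^\infty f\tilde f\nu\,d\omega=0$. However, $f\tilde f$ has constant sign and only finitely many zeros. This contradiction shows that $\mathbf J$ is invertible.

*Step 4: exact realization.* Fix $0<\delta\le\frac12$ such that $|\mathbf J^{-1}\Phi(\xi)-\xi|\le\delta/4$ on the ball $|\xi|\le\delta$. Call a continuous map $\Theta$ from this ball to $\mathbb R^M$ *admissible* if
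$$\max_{|\xi|\le\delta}\big|\mathbf J^{-1}(\Theta(\xi)-\Phi(\xi))\big|<\delta/2 .$$
This condition is preserved by sufficiently small uniform perturbations.

An admissible map attains every value $y$ with $|\mathbf J^{-1}y|\le\delta/4$. Indeed, $\xi\mapsto\xi+\mathbf J^{-1}(y-\Theta(\xi))$ maps the ball into itself, so it has a fixed point by Brouwer's theorem.

By Step 2, we may fix $\Lambda$, then $L$, and then $m$, so that $\Psi$ is admissible. This fixes $G'$ and the sensors, independently of $\mathbf Y$.

Now restore the rest of $G$. Give each remaining node decay rate $1$ and each remaining link weight $\eta$. At $\eta=0$, the full matrix is stable and $\Psi$ is unchanged. By continuity and compactness, we may fix $\eta>0$ so that the matrix is stable throughout the ball and $\Psi$ remains admissible.

Give $o$ noise intensity $R$, and give every other node intensity $1$. Let $\Theta_R(\xi)$ be the lead matrix of the sensors divided by $R$. By Theorem 2.1, $\Theta_R\to\Psi$ uniformly as $R\to\infty$. For large $R$, the map $\Theta_R$ is admissible and $|\mathbf J^{-1}\mathbf Y|/R\le\delta/4$. Hence $\Theta_R(\xi)=\mathbf Y/R$ for some $\xi$.

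Finally, replace $x_o$ by $x_o/\sqrt R$. This gives an excitatory network on $G'$ with $\mathbf D=\mathbf I$ and the same sensor signals. Their lead matrix is $\mathbf Y$. ∎

The sensors in this theorem lie on one unbranched path, so their true order is unambiguous. Nevertheless, every matrix is compatible with every assignment of labels to their positions. For example, the lead matrix can equal $\big(\sin(\theta_k-\theta_j)\big)_{j,k}$, the matrix of a perfect travelling wave, for arbitrary phases $\theta_k$.

# 5. Circulant Networks with Several Neighbours and Unequal Noise

We return to the circulant model of [13]. Fix weights $c_l\ge0$, $l\in\mathbb Z\setminus\{0\}$, whose support is finite and has greatest common divisor $1$. Put
$$v=\sum_l l\,c_l,\qquad\sigma^2=\sum_l l^2c_l .$$
We assume that the drift $v$ is nonzero, and orient the labels so that $v>0$. For large $N$, consider
$$dx_k=\Big(-\epsilon x_k+\sum_lc_l\,(x_{k-l}-x_k)\Big)dt+\sqrt{2d_k}\,dw_k,\qquad k\in\mathbb Z/N\mathbb Z .$$

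Fix $E>0$. Throughout this chapter, $0<\epsilon\le E/N^2$ and every node is observed. We write
$$\bar d=\frac1N\sum_kd_k,\qquad\kappa=\frac{N\sqrt{2\epsilon}}{\sigma},\qquad q_\kappa(y)=\frac v{\sigma^2}\,\frac{\sinh\big(\kappa(\frac12-y)\big)}{\sinh(\kappa/2)} .$$

## 5.1 Asymptotic Structure of the Lead Matrix

**Theorem 5.1 (Circulant Lead Matrix Asymptotic Formula).** *Fix $0<\delta<\frac12$, and let $y=(k-j)/N\in[\delta,1-\delta]$. As $N\to\infty$,*
$$\frac{Q_{j,k}}{\bar d}=q_\kappa(y)+o(1),\qquad\frac{N\,(Q_{j,k+1}-Q_{j,k})}{\bar d}=q_\kappa'(y)+o(1),$$
*uniformly in $j$, $k$, $\epsilon$ and the noise intensities.*

*Proof.* By linearity and rotation invariance, it suffices to take $d_0=1$ and all other $d_k=0$. Then $\bar d=1/N$. Below, $C$ and $\alpha$ denote positive constants that depend only on the weights and on $\delta$.

The impulse response is $e^{-\epsilon t}p_t$, where
$$p_t(k)=\frac1N\sum_{-N/2<n\le N/2}e^{-t\mu(\theta_n)+ik\theta_n},\qquad\theta_n=\frac{2\pi n}N,\qquad\mu(\theta)=\sum_lc_l(1-e^{-il\theta}).$$
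We have $\mu(\theta)=iv\theta+\frac12\sigma^2\theta^2+O(\theta^3)$. The condition on the support gives $\operatorname{Re}\mu(\theta)\ge\alpha\theta^2$ on $[-\pi,\pi]$.

Let $\nabla$ be the forward difference in $k$, and let $a\in\{0,1\}$. Substituting $t=N^2\tau$ in (2.2) gives
$$N^{1+a}\nabla^aQ_{j,k}=\int_0^\infty e^{-\sigma^2\kappa^2\tau}\,W_N(\tau)\,d\tau,$$
where
$$W_N(\tau)=N^{3+a}\big(p_t(j)\,\nabla^a\dot p_t(k)-\dot p_t(j)\,\nabla^ap_t(k)\big).$$

*Step 1: a uniform bound.* We claim that $|W_N(\tau)|\le Ce^{-\alpha\tau}$. Note that $\dot p_t$ is a fixed linear combination of finitely many shifts of $\nabla p_t$.

For $\tau\ge1$, the Fourier sum gives $p_t\le C/N$ and $|\nabla^bp_t|\le CN^{-1-b}e^{-\alpha\tau}$ for $b=1,2$. The claim follows in this range.

For $\tau\le1$, write $p_t(k)=\sum_{x\equiv k}\tilde p_t(x)$, where
$$\tilde p_t(x)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-t\mu(\theta)+ix\theta}\,d\theta,\qquad x\in\mathbb Z.$$
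The integrand is entire and $2\pi$-periodic, so we may replace $\theta$ by $\theta+i\eta$. For $|\eta|\le1$,
$$-\operatorname{Re}\mu(\theta+i\eta)=\sum_lc_l\,(e^{l\eta}\cos l\theta-1)\le v\eta+C\eta^2-\alpha\theta^2 .$$
Each difference $\nabla$ contributes a factor of modulus at most $C(|\theta|+|\eta|)$.

Put $s=\sqrt{1+t}$, and take $\eta=\pm1/s$ with the sign of $x-vt$. For $b\le2$, we obtain
$$|\nabla^b\tilde p_t(x)|\le Cs^{-1-b}e^{-|x-vt|/s}.$$
Since $s\le2N$, summing over $x\equiv k$ gives
$$|\nabla^bp_t(k)|\le Cs^{-1-b}\exp\big(-\operatorname{dist}(k-vt,N\mathbb Z)/s\big).$$
The distances for $j$ and $k$ add up to at least $\delta N$. Hence $|W_N(\tau)|\le C(N/s)^{3+a}e^{-\delta N/s}\le C$, which proves the claim.

*Step 2: the limit.* With $\mu_n=\mu(\theta_n)$, we have
$$W_N(\tau)=\sum_{m,n}N(\mu_m-\mu_n)\,\big(N(e^{i\theta_n}-1)\big)^a\,e^{-N^2\tau(\mu_m+\mu_n)}\,e^{i(j\theta_m+k\theta_n)} .$$
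Fix $0<\tau_0<\tau_1$. On $[\tau_0,\tau_1]$, the terms have the summable bound
$$C(|m|+|n|)^{1+a}e^{-\alpha\tau_0(m^2+n^2)},$$
so we may treat them one at a time.

If $m+n\ne0$, then $N^2\operatorname{Im}(\mu_m+\mu_n)\sim2\pi v(m+n)N$. The integral of this term against $e^{-\sigma^2\kappa^2\tau}$ over $[\tau_0,\tau_1]$ is therefore $O(1/N)$.

The terms with $m=-n$ sum to $-2v\,\partial_y^{1+a}H_\tau(y)+o(1)$, where
$$H_\tau(y)=\sum_{n\in\mathbb Z}e^{-4\pi^2\sigma^2n^2\tau+2\pi iny}$$
is the heat kernel of $\sigma^2\partial_y^2$ on $\mathbb R/\mathbb Z$. For $y\in[\delta,1-\delta]$, it satisfies $|\partial_y^{1+a}H_\tau(y)|\le Ce^{-\alpha\tau}$ for all $\tau>0$.

This bound and Step 1 allow us to let $\tau_0\to0$ and $\tau_1\to\infty$. We obtain
$$N^{1+a}\nabla^aQ_{j,k}=-2v\,\partial_y^{1+a}\int_0^\infty e^{-\sigma^2\kappa^2\tau}H_\tau(y)\,d\tau+o(1),$$
uniformly in $j$, $k$ and $\kappa$. The integral is the Green's function of $\sigma^2(\kappa^2-\partial_y^2)$ on the circle, namely
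$$\frac{\cosh\big(\kappa(y-\frac12)\big)}{2\sigma^2\kappa\sinh(\kappa/2)} .$$
Differentiating gives both formulas. ∎

Far from the diagonal, the lead matrix thus depends on the noise, to leading order, only through its mean intensity. One noisy node produces the same profile as uniform noise.

## 5.2 Exact Recovery of the Cyclic Order

**Theorem 5.2 (Circulant Network Exact Recovery).** *There is an $N_0$, depending only on the weights and on $E$, such that for $N\ge N_0$ the following procedure returns the node $k+1$ for every node $k$.*

1. *Compute an eigenvector $\mathbf z$ of $\mathbf T=(\operatorname{sgn}Q_{j,l})_{j,l}$ for the eigenvalue with the largest imaginary part.*
2. *Choose a node $j$ that minimizes $\operatorname{Re}(z_k\overline{z_j})$.*
3. *Among the nodes $l$ with $\operatorname{Re}(z_l\overline{z_j})<0$ and $Q_{j,l}<Q_{j,k}$, return the one with the largest $Q_{j,l}$.*

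*Proof.* Since $\kappa$ is bounded, $q'_\kappa$ is bounded above by a negative constant. Also $q_\kappa(\frac12)=0$. Let $T^0_{j,l}=\operatorname{sgn}\sin(2\pi(l-j)/N)$. Theorem 5.1 holds for every $\delta$, so each row of $\mathbf T-\mathbf T^0$ has $o(N)$ nonzero entries, uniformly. This matrix is skew-symmetric, so its operator norm is $o(N)$.

The circulant matrix $\mathbf T^0$ has eigenvectors $(e^{il\theta_n})_l$, with eigenvalues
$$2i\sum_{0<m<N/2}\sin(m\theta_n).$$
These equal $0$ for $n=0$ and $\pm i(2/\pi+o(1))N$ for $n=\pm1$. For $|n|\ge2$, their modulus is at most $2/|\sin(\theta_n/2)|\le N/2$. The top eigenvalue of the Hermitian matrix $-i\mathbf T^0$ is thus simple, with a gap of order $N$.

By Weyl's inequality and the Davis–Kahan theorem [6], a Hermitian perturbation of norm $o(N)$ keeps this eigenvalue simple and moves it by $o(N)$. It moves the unit eigenvector by $o(1)$, up to a phase. Put $z^0_l=e^{2\pi il/N}$. After scaling $\mathbf z$, we have
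$$\mathbf T\mathbf z=i\lambda\mathbf z,\qquad\lambda=(2/\pi+o(1))N,\qquad\|\mathbf z-\mathbf z^0\|_2=o(\sqrt N).$$
In the identity
$$i\lambda\mathbf z=\mathbf T^0\mathbf z^0+(\mathbf T-\mathbf T^0)\mathbf z^0+\mathbf T(\mathbf z-\mathbf z^0),$$
every component of the last two terms is $o(N)$. Hence $\max_l|z_l-z^0_l|=o(1)$.

It follows that the second step of the procedure selects $j$ with $(k-j)/N=\frac12+o(1)$ mod $1$. For large $N$, the set $\{l:\operatorname{Re}(z_l\overline{z_j})<0\}$ contains $k$ and $k+1$. It lies within the arc $\frac15\le(l-j)/N\le\frac45$. By the second formula of Theorem 5.1, $Q_{j,l}$ is strictly decreasing along this arc. The third step therefore returns $k+1$. ∎

The proof uses only finitely many strict inequalities for the entries of $\mathbf Q$. For fixed $N\ge N_0$, the same procedure applied to $\mathbf A(t)$ is therefore almost surely correct for all large $t$.

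# 6. Conclusion

For strongly connected excitatory OU networks with independent noise and arbitrary hidden relay nodes, the number of loops decides whether the lead matrix always reveals the cyclic order of the sensors. With one loop, its signs suffice for every choice of parameters. With two or more, the lead matrix of the sensors can be anything. Large, fully observed circulant networks with fixed local couplings and nonzero drift remain recoverable at dissipation $O(N^{-2})$, for all noise intensities.

Our results concern the limiting lead matrix and sufficiently long realizations. They give no bound on the observation time, which may be large when some leads are very small. How much data does the majority rule need? Does Theorem 5.2 extend to stronger dissipation, or in an approximate form to local networks with unequal weights? We leave these questions open.
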